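# Sharp asymptotics of the time of robust synthesis for long chains of integrators

Claude

*Autonomous unpublished manuscript*

We study a chain of $n$ integrators with a bounded control, whose links have unknown time-varying gains in $[1-\Delta,1+\Delta]$. Let $M_n(\Delta)$ be the factor by which this uncertainty increases the least guaranteed time of a rest-to-rest motion, over all nonanticipating control laws. We prove that $\ln M_n(\Delta)\cdot\ln(1/\Delta)\sim\pi^2n/16$ when $1\ll\ln(1/\Delta)\ll n$. For $\Delta=b^n$, the factor tends to $1$ if $b<3-2\sqrt2$ and stays away from $1$ if $b>3-2\sqrt2$. The upper bounds in these two results are attained by explicit feedbacks of V. I. Korobov's controllability function method. For each fixed $\Delta\in(0,1)$, we prove that a single number $q_*(\Delta)$ determines the least guaranteed time from every initial point up to a factor $e^{o(n)}$.

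## 1. Introduction and Problem Statement

Korobov's controllability function method [1] produces bounded feedbacks that bring a system to rest in finite time. Korobov and Revina [2] took the feedback whose controllability function is the time of motion [3], and found a range of perturbations under which it still works. Their basic case is the chain

$$\dot x_k=(1+r_k(t))\,x_{k+1},\quad k=1,\dots,n-1,\qquad \dot x_n=u,\qquad |u|\le1, \tag{1}$$

with unknown $r_k$ and $|r_k|\le\Delta$. Their range is expressed through a spectral radius and belongs to one particular feedback. This leaves open how large a range any control can tolerate, and at what price in time. We answer this question asymptotically for long chains.

Triangular systems whose uncertain coefficients keep their signs are known to be stabilizable [4]; the dual fact for observers is in [5]. Finite-time feedbacks have been obtained from implicit Lyapunov functions and matrix inequalities [6], recently also for switched systems [7]. Other constructions use time-varying homogeneity [8] or optimal control [9]. These works treat a given dimension. Exponential lower bounds in the dimension are known for a different problem, that of learning to control from noisy data [10]. We have not found the constants or the limit obtained below in the literature.

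Throughout, $n\ge2$, $0\le\Delta<1$, $x_{n+1}=u$ and $r_n=0$.

**Definition 1.1.** An *admissible perturbation* is a measurable function $r:[0,\infty)\to[-\Delta,\Delta]^{n-1}$. A *control law* assigns to each such $r$ a measurable control with $|u|\le1$, so that perturbations which agree almost everywhere on $[0,t]$ receive controls which agree almost everywhere on $[0,t]$. The resulting solutions of (1) from a point $x^0$ are its *motions*.

Every bounded feedback with unique forward solutions defines a control law. A law may also have memory, depend on $x^0$, and read the past and present values of $r$. Our lower bounds hold for all these laws.

**Definition 1.2.** A law *guarantees the time* $T$ from $x^0$ if all its motions vanish for $t\ge T$. The infimum of such $T$ over all laws is $T_n(x^0,\Delta)$. With $e_1=(1,0,\dots,0)$, put

$$M_n(\Delta)=T_n(e_1,\Delta)/T_n(e_1,0).$$

The function $M_n$ is nondecreasing. Our central result says that the largest range compatible with a slowdown by a factor $M$ is

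$$\Delta=\exp\Big(-\Big(\frac{\pi^2}{16}+o(1)\Big)\frac{n}{\ln M}\Big),\qquad 1\ll\ln M\ll n .$$

Two further theorems treat the two ends of this regime: exponentially small $\Delta$ and fixed $\Delta$.

Several of our tools have classical sources. Lower bounds from analytic functions go back to Bode; see [11]. Comparing the amplitudes of successive derivatives is the subject of the Landau–Kolmogorov inequalities. The number $3+2\sqrt2$ governs the conditioning of the power basis on $[0,1]$ [12]. Our feedback rests on an inequality of circle-criterion type, and on rescaled moments of the log-normal (Stieltjes–Wigert) weight.

Section 2 recalls the controllability function method. Section 3 states and proves the results. Section 3.5 treats multidimensional control and the more general perturbations of [2].

## 2. Background: the Controllability Function Method

We write the method with an additional scaling parameter $q\ge1$. Let $H=\operatorname{diag}(n,n-1,\dots,1)$. For $\Theta>0$ put

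$$z_k=\big(q^{(n+k)/2}/\Theta\big)^{n+1-k}x_k,\qquad z=(z_1,\dots,z_n),\qquad z_{n+1}=u. \tag{2}$$

Then (1) becomes

$$\Theta\dot z_k=q^k(1+r_k)z_{k+1}-\dot\Theta\,(Hz)_k . \tag{3}$$

Let $N$ be a symmetric matrix with $N>0$ and $HN+NH>0$, and let $a_0>0$. Write $p=N^{-1}z$. For $x\neq0$, the controllability function $\Theta(x)$ is the root of

$$(N^{-1}z,z)=2a_0 . \tag{4}$$

The left side decreases from $\infty$ to $0$, with derivative $-2(HNp,p)/\Theta<0$. So the root is unique and smooth in $x\ne0$.

The feedback $u$ is a linear function of $p$, and we put $u(0)=\Theta(0)=0$. Differentiating (4) gives

$$\dot\Theta=\frac{\sum_{k=1}^nq^k(1+r_k)p_kz_{k+1}}{(HNp,p)} . \tag{5}$$

If $|u|\le1$ and $\dot\Theta\le-\gamma<0$, the feedback guarantees the time $\Theta(x^0)/\gamma$.

**Theorem 2.1** ([3]; see [2, Sections 2 and 3]). *Let $q=1$, $u=-p_n/2$ and*

$$(Np,p)=\int_0^1(1-t)P(t)^2dt,\qquad P(t)=\sum_{k=1}^np_k\frac{(-t)^{n-k}}{(n-k)!}.$$

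*Then $2(HNp,p)=\int_0^1P^2dt$, and $\dot\Theta=-1$ when $r=0$.*

Put $\rho=3+2\sqrt2$. We use three classical facts about a real polynomial $P$ of degree less than $n$, with norms taken on $[0,1]$ (see [13]).

- $\|P\|_\infty\le n\|P\|_2$, by the Legendre expansion.
- The coefficient of $t^{n-1}$ has modulus at most $2^{2n-3}\|P\|_\infty$, by Chebyshev's theorem.
- Every coefficient has modulus at most $\rho^n\|P\|_\infty$. Indeed, Bernstein's growth inequality gives this bound for $|P|$ on the set $|t|+|t-1|\le3$, which contains the unit circle.

## 3. The Least Time of the Robust Synthesis

Put $L=\ln(1/\Delta)$ and

$$[x]_q=\max_{1\le k\le n}q^{(n+k)/2}|x_k|^{1/(n+1-k)} .$$

For $Q\ge q$ we have $(Q/q)^{n/2}[x]_q\le[x]_Q\le(Q/q)^n[x]_q$. The letters $c,C$ denote positive constants independent of $n$.

**Theorem 3.1.** *We have $T_n(e_1,0)\sim4n/e$. Fix $b\in(0,1)$.*

1. *If $b<3-2\sqrt2$, then $M_n(b^n)\to1$. This is attained by the feedback of Theorem 2.1 with $a_0=1/(2n^4)$.*
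2. *If $b>3-2\sqrt2$, then $\liminf_{n\to\infty}M_n(b^n)>1$.*

**Theorem 3.2.** *If $n$ and $\Delta$ vary so that $L\to\infty$ and $n/L\to\infty$, then*

$$\ln M_n(\Delta)=\Big(\frac{\pi^2}{16}+o(1)\Big)\frac nL .$$

*The upper bound is attained by the static feedback (11) with the weight (13).*

**Theorem 3.3.** *For each $\Delta\in(0,1)$ there is a number $q_*=q_*(\Delta)>1$ with the following property. If $1\le q<q_*<Q$, then for all sufficiently large $n$,*

$$[x]_q\le T_n(x,\Delta)\le[x]_Q\qquad\text{for all }x\in\mathbb R^n .$$

*Moreover,*

$$\frac{1+\Delta}{4(1-\Delta)}\le q_*\le\frac{50}{1-\Delta^2},\qquad\text{and}\qquad\frac{\pi^2}{8\ln q_*}=L+O(\ln L)\quad\text{as }\Delta\to0 .$$

### 3.1. Exponentially small perturbations

*Proof of Theorem 3.1.*

**Step 1: the upper bound.** Use the feedback of Theorem 2.1 with $a_0=1/(2n^4)$. The interval $[1-1/(2n^2),1]$ carries at most half of $\|P\|_2^2$. Hence $\|P\|_2^2\le4n^2(Np,p)$, and

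$$\|P\|_\infty^2\le4n^4\cdot2a_0=4 .$$

Thus $|u|=|P(0)|/2\le1$. At $x=e_1$, equation (4) reads $p_1\Theta^{-n}=n^{-4}$, and $|p_1|\le4^{n-1}(n-1)!$. Therefore $\Theta(e_1)\le(1+o(1))\,4n/e$.

For $k<n$, the relation $z=Np$ gives $|z_{k+1}|\le\|P\|_2/(n-k-1)!$. Also $|p_k|\le(n-k)!\,n\rho^n\|P\|_2$. By (5),

$$|\dot\Theta+1|\le2n^3\rho^n\Delta .$$

So $T_n(e_1,\Delta)\le(1+o(1))\,4n/e$ whenever $0\le\Delta\le b^n$ with $b<1/\rho=3-2\sqrt2$.

**Step 2: the unperturbed lower bound.** Take a law that guarantees the time $T$ from $e_1$. Replacing $x_k(t)$ by $T^{k-1}x_k(Tt)$, we may assume that the time is $1$ and $|u|\le U=T^n$.

For the motion with $r=0$ put

$$V(s)=\int_0^1u(t)(1-t)^{s-1}dt,\qquad\operatorname{Re}s>0 .$$

This motion satisfies $|x_{n+1-m}(t)|\le U(1-t)^m/m!$. For $m\le n-1$, integration by parts gives

$$V(s)=(s-1)\cdots(s-m)\int_0^1x_{n+1-m}(t)(1-t)^{s-m-1}dt . \tag{6}$$

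Hence $V(1)=\dots=V(n-1)=0$ and $|V(n)|=(n-1)!$.

In the half-plane $\operatorname{Re}s\ge\frac12$ we have $|V|\le2U$. Divide $V$ by the Blaschke product $\prod_{j=1}^{n-1}\frac{s-j}{s+j-1}$ and apply Poisson's inequality at $s=n$:

$$\ln\Big[\binom{2n-2}{n-1}(n-1)!\Big]\le\frac1\pi\int_{\mathbb R}\frac{(n-\frac12)\ln|V(\frac12+i\omega)|}{(n-\frac12)^2+\omega^2}\,d\omega . \tag{7}$$

The right side is at most $\ln(2T^n)$, so $T\ge(1-o(1))\,4n/e$. With Step 1, this proves the first assertion and part 1.

**Step 3: robustness forces one coordinate to be small.** Let $\Delta=b^n$ with $b\rho>1$, and let $n$ be so large that $(1+\Delta)^n\le2$. Write

$$\cos\big((n-1)\arccos(1-2v)\big)=\sum_{j=0}^{n-1}(-1)^jc_jv^j .$$

Here $c_j>0$, $c_0=1$ and $\sum c_j\ge\rho^{n-1}/2$. Let $c_m$ be the largest coefficient. Then $c_m\ge\rho^{n-1}/(2n)$ and $m\ge1$. Put $k=n-m$.

Fix $t_0\in[0,1)$ and $\tau=1-t_0$. For the unperturbed motion write $|x_{k+1}(t_0)|=\mu U\tau^m/m!$, where $0\le\mu\le1$. Let $\tilde x$ be the motion whose only perturbation is $r_k=\Delta$ on

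$$I=[t_0,\ t_0+\mu\tau/(4n)].$$

After $t_0$ we have $|\dot{\tilde x}_{k+1}|\le2U\tau^{m-1}/(m-1)!$. So on $I$ the function $\tilde x_{k+1}$ keeps its sign and has modulus at least $\mu U\tau^m/(2\,m!)$.

Let $P(t)$ be the above polynomial at $v=(t-t_0)/\tau$. On $I$ we have $v\le1/(4n)$, and therefore

$$(-1)^mP^{(m)}(t)=\frac{m!}{\tau^m}\sum_{j\ge0}(-1)^j\binom{m+j}{j}c_{m+j}v^j\ge\frac{m!\,c_m}{2\tau^m}.$$

The difference $\tilde x-x$ vanishes at $t_0$ and at $1$. It solves the unperturbed chain with control $\tilde u-u$ and with the extra term $r_k\tilde x_{k+1}$ in equation $k$. Since $P^{(n)}=0$, integration by parts gives

$$\Delta\Big|\int_I\tilde x_{k+1}P^{(m)}dt\Big|=\Big|\int_{t_0}^1(\tilde u-u)P\,dt\Big|\le2U\tau .$$

The left side is at least $\Delta\mu^2U\tau c_m/(16n)$. Hence $\mu^2\le64n^2/(\Delta\rho^{n-1})$. For any fixed $a\in(0,\frac12\ln(b\rho))$ and large $n$, this gives $\mu\le e^{-an}$ for every $t_0$.

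Insert this bound in (6). The product formula for $\cosh$ gives

$$\prod_{j=1}^m\frac{|\frac12+i\omega-j|^2}{j^2}\le\cosh\pi\omega .$$

So $|V(\frac12+i\omega)|\le2Ue^{-an/2}$ for $|\omega|\le an/\pi$. This interval has mass at least $\frac2\pi\arctan\frac a\pi$ for the kernel in (7). Consequently

$$\liminf_{n\to\infty} M_n(b^n)\ge\exp\Big(\frac a\pi\arctan\frac a\pi\Big)>1 .\qquad\square$$

**Remark 3.1.** The estimate in [2] has the form $\dot\Theta\le-1+\Delta/\Delta_n$, where $\Delta_n$ does not depend on $a_0$. It implies $M_n(\Delta_n/n)\to1$. By Theorem 3.1, $\limsup\Delta_n^{1/n}\le3-2\sqrt2$, so the range found there is exponentially small.

### 3.2. A controllability function built from a Toeplitz matrix

Let $q=e^\varepsilon>1$. Let $w(\theta)=\sum_{m\in\mathbb Z}w_me^{im\theta}$ be even and positive, with $\sum|w_m|q^{|m|/2}<\infty$. Denote its maximum and minimum by $w_+$ and $w_-$, and put $\chi=w_+/w_-$. Define

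$$g(\theta)=\sum_mg_me^{im\theta},\qquad g_m=-q^{m/2}w_{m+1}.$$

Assume that for some $\alpha,\delta,\nu>0$ and all $\theta$,

$$\operatorname{Re}g-\frac\Delta2\Big(\alpha+\frac{|g|^2}\alpha\Big)\ge\delta w,\qquad(\ln w)''\ge-\frac{8\nu}{\pi^2}. \tag{8}$$

These conditions do not involve $n$. Put $W=(w_{k-l})_{k,l=1}^n$, $\|p\|_w^2=(Wp,p)$ and $J=\operatorname{diag}(1,\dots,n)$.

**Lemma 3.1.** *For $t\ge0$ and $p\in\mathbb R^n$,*

$$\|e^{-tJ}p\|_w\le e^{\nu t}\|p\|_w . \tag{9}$$

*Proof.* Let $\hat p(\zeta)=\sum p_k\zeta^k$, so that $\|p\|_w^2$ is the mean of $w|\hat p|^2$ over the unit circle. Let $\Pi$ be convolution with the Poisson kernel of radius $e^{-t}$.

On $[-\pi,\pi]$ we have $\varphi^2\le\frac{\pi^2}2(1-\cos\varphi)$. So this even kernel has second moment at most $\pi^2t/2$, and (8) gives $\ln w\le\Pi\ln w+2\nu t$. By subharmonicity, $\ln|\hat p(e^{-t+i\theta})|^2\le(\Pi\ln|\hat p|^2)(\theta)$. Adding these inequalities and applying Jensen's inequality, we get

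$$w(\theta)\,|\hat p(e^{-t+i\theta})|^2\le e^{2\nu t}\,\Pi\big(w|\hat p|^2\big)(\theta).$$

Integration over $\theta$ proves (9). $\square$

We take for $N$ the Schur product of $W$ and a Cauchy matrix:

$$N=\Big(\frac{w_{k-l}}{2n+2-k-l}\Big)_{k,l=1}^n=\int_0^\infty e^{-tH}We^{-tH}dt . \tag{10}$$

Then $HN+NH=W>0$ and $N\ge\frac{w_-}{2n}I$. Define

$$u=\sum_{l=1}^n\frac{w_{n+1-l}}{n+1-l}\,p_l,\qquad2a_0=\frac{w_-}{2nw_+^2}. \tag{11}$$

**Theorem 3.4.** *Under (8), the feedback (11) satisfies $|u|\le1$ on $\mathbb R^n$. For every admissible perturbation and $x\ne0$,*

$$\dot\Theta\le-\gamma,\qquad\gamma=\frac{\delta q^{-\nu}}{n+1+\nu},\qquad\text{and}\qquad\Theta(x)\le[\,2n^{3/2}\chi\,x\,]_q . \tag{12}$$

*Proof.* Since $\sum w_m^2\le w_+^2$, we have

$$u^2\le w_+^2|p|^2\le\frac{2nw_+^2}{w_-}(Np,p)=1 .$$

At $\Theta=[2n^{3/2}\chi x]_q$, every $|z_k|$ with $k\le n$ is at most $1/(2n^{3/2}\chi)$. Then $(N^{-1}z,z)\le2a_0$, which proves the bound on $\Theta(x)$.

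Fix the value of $r$ and put

$$S(p)=\sum_{k,l=1}^nq^k(1+r_k)\,p_kw_{k+1-l}\,p_l .$$

Let $v_k=q^{k/2}p_k$, extended by zero to $\mathbb Z$. Then

$$S(p)=-\sum_k(1+r_k)v_k(g*v)_k\le-(v,g*v)+\frac\Delta2\big(\alpha|v|^2+\alpha^{-1}|g*v|^2\big).$$

Parseval's identity, (8), and (9) with $t=\varepsilon/2$ give

$$S(p)\le-\delta\|v\|_w^2\le-\delta q^{-\nu}\|p\|_w^2 .$$

By (10) and (11), $z_{k+1}=\sum_l\frac{w_{k+1-l}}{2n+1-k-l}p_l$ for $k=1,\dots,n$. So the numerator in (5) equals $\int_0^\infty e^tS(e^{-tH}p)\,dt$.

Since $H=(n+1)I-J$, inequality (9) gives $\|e^{-tH}p\|_w\ge e^{-(n+1+\nu)t}\|p\|_w$. The numerator is therefore at most $-\frac\gamma2\|p\|_w^2$. The denominator equals $\frac12\|p\|_w^2$. $\square$

We use two weights.

**A Gaussian weight.** For $\varepsilon,\eta\in(0,1]$ put $\theta_0=\pi/2+\eta$ and

$$w_m=q^{-m^2/4}\cos m\theta_0 . \tag{13}$$

By Poisson summation,

$$G(\theta):=\sum_mq^{-m^2/4}e^{im\theta}=\sqrt{4\pi/\varepsilon}\,\sum_le^{-(\theta+2\pi l)^2/\varepsilon}>0 .$$

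Write $G_\pm(\theta)=G(\theta\pm\theta_0)$. Then

$$w=\tfrac12(G_++G_-),\qquad g=-\tfrac12q^{-1/4}\big(e^{i\theta_0}G_++e^{-i\theta_0}G_-\big).$$

Hence $\operatorname{Re}g=q^{-1/4}w\sin\eta$ and $|g|\le q^{-1/4}w$.

Each point of the circle lies within distance $\theta_0$ of one of $\pm\theta_0$, and $G\le G(0)\le2\sqrt{4\pi/\varepsilon}$. Thus $\chi\le4e^{\theta_0^2/\varepsilon}$. With $\alpha=q^{-1/4}\sqrt{w_+w_-}$ we get $\alpha+|g|^2/\alpha\le2q^{-1/4}\sqrt\chi\,w$.

Finally, $e^{\theta^2/\varepsilon}w(\theta)$ is a positive combination of exponentials, so it is logarithmically convex. Therefore (8) holds with

$$\delta=\tfrac12q^{-1/4}\sin\eta,\quad\nu=\frac{\pi^2}{4\varepsilon},\qquad\text{whenever}\quad\Delta\le\frac{\sin\eta}4\exp\Big(-\frac{(\pi/2+\eta)^2}{2\varepsilon}\Big). \tag{14}$$

**A weight for every $\Delta\in(0,1)$.** Take

$$w=1-\tfrac12\cos\theta,\qquad q=\frac{50}{1-\Delta^2},\qquad\alpha=\frac\Delta4 . \tag{15}$$

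Then $|4g-1|\le5q^{-1/2}$. The first expression in (8) equals $\frac18(1-\Delta^2-|4g-1|^2)$, which is at least $(1-\Delta^2)/16$. Also $(\ln w)''\ge-1/3$. So (8) holds with $\delta=(1-\Delta^2)/24$ and $\nu=1/2$.

### 3.3. A lower bound for all control laws

Fix a law that guarantees the time $T$ from $x^0\ne0$. For $k\le n$, let $\xi_k$ be the supremum of $|x_k(t)|$ over all its motions and all $t$. Put $\xi_{n+1}=1$. Integrating backwards from $T$ gives

$$\xi_k\le\frac{(2T)^m}{m!}\,\xi_{k+m}. \tag{16}$$

All $\xi_k$ are positive. Indeed, if one coordinate vanished identically, the earlier ones would vanish by (16) and the later ones by (1).

We also have

$$\xi_{k-1}\xi_{k+1}\ge\frac{1+\Delta}{4(1-\Delta)}\,\xi_k^2\quad(2\le k<n),\qquad\xi_{n-1}\xi_{n+1}\ge\frac14\,\xi_n^2 . \tag{17}$$

To see this, follow a motion until $|x_k|$ takes a value $\xi$ close to $\xi_k$. Then continue with $r_{k-1}=\Delta$ and $r_k=-\Delta$. Before $x_k$ can vanish, $x_{k-1}$ changes by at least $(1+\Delta)\xi^2/(2(1-\Delta)\xi_{k+1})$. This change is at most $2\xi_{k-1}$. For $k=n$, continue with $r=0$ instead.

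**Definition 3.1.** Let $q=e^\varepsilon>1$ and let $d$ be a positive integer. A *$(q,d)$-contact* is an index $j$ with $d<j\le n-d$, together with a number $\lambda>0$, such that

$$\xi_{j+k}\le\xi_j\lambda^kq^{k^2/2}\qquad(|k|\le d).$$

Thus a parabola with second derivative $\varepsilon$ touches the sequence $\ln\xi_k$ from above. We show that a fast law has a contact, and that a contact limits $\Delta$.

**Lemma 3.2.** *Let $2d\le n$. Either there is a $(q,d)$-contact with $\lambda T\le dq^n$, or for all $i\le n$,*

$$\frac{2eT}d\ge q^{(n+i)/2-2d}\big(e^{-d}q^{-dn}\xi_i\big)^{1/(n+1-i)} . \tag{18}$$

*Proof.* Put $\beta=\ln(2eT/d)+2\varepsilon d$. Let $j$ maximize

$$\phi(k)=\ln\xi_k-\varepsilon k^2/2+\beta k,\qquad1\le k\le n+1 .$$

For $k\le d$, inequality (16) and $d!\ge(d/e)^d$ give $\phi(k+d)-\phi(k)\ge\varepsilon d^2/2$. So $j>d$.

If $j\le n-d$, we have a contact with $\lambda=e^{\varepsilon j-\beta}\le dq^n/T$. Otherwise $m=n+1-j\le d$, and (16) gives

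$$\phi(i)-\phi(n+1)\le\phi(j)-\phi(n+1)\le\ln\frac{(d/e)^m}{m!}+\varepsilon m(n+1-2d)\le d+\varepsilon dn .$$

Rearranging yields (18). $\square$

Suppose there is a contact, and let $0<h<1$. Follow a motion up to a time $t_0$ at which $|x_j(t_0)|\ge(1-h)\xi_j$. After $t_0$, continue the perturbation arbitrarily and put

$$X_k(t)=\pm\frac{x_{j+k}(t_0+t/\lambda)}{\xi_j\lambda^k},\qquad|k|\le d,\quad t\ge0,$$

with a common sign making $X_0(0)>0$. Renumber and rescale $r$ in the same way. For every continuation,

$$\dot X_k=(1+r_k)X_{k+1}\ \ (-d\le k<d),\qquad|X_k|\le q^{k^2/2},\qquad X_0(t)\ge1-h-2q^{1/2}t . \tag{19}$$

The point $X(0)$ does not depend on the continuation, and $X(t)=0$ for $t\ge\lambda T$.

**Lemma 3.3.** *Let $\varepsilon\le1/2$, $0<\eta<1$ and $d>\pi/(2\varepsilon\sqrt\eta)$. If there is a $(q,d)$-contact, then, with an absolute constant $C$,*

$$\Delta\le C\varepsilon^{-3/2}\eta^{-1/2}\exp\Big(-\frac{(1-\eta)\pi^2}{8\varepsilon}\Big). \tag{20}$$

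*Proof.* Take $h=1/8$. Consider the continuation whose only perturbation is $r_{-1}=\Delta$ on $[0,1/8]$, and subtract from it the continuation with $r=0$. The difference $y$ satisfies $y(0)=0$, $|y_k|\le2q^{k^2/2}$ and

$$\dot y_k=y_{k+1}\quad(k\ne-1),\qquad\dot y_{-1}=y_0+f .$$

By (19), $f\ge\Delta/2$ on $[0,1/8]$, and $f=0$ afterwards.

Take Laplace transforms at $s=e^\zeta$, where $\zeta=\sigma+i\varphi$ and $|\varphi|<\pi/2$. Put $\Phi_+=s\hat y_0$ and $\Phi_-=s^2\hat y_{-1}$. Then

$$\Phi_--\Phi_+=s\hat f,\qquad\Phi_\pm=s^{1\mp k}\hat y_{\pm k}\quad(1\le k\le d).$$

Also $|\hat y_k(s)|\le2q^{k^2/2}/\operatorname{Re}s$.

Let $\sigma_0=\pi/(2\sqrt\eta)$. For $0\le\pm\sigma\le\sigma_0$, choose $k=\lfloor|\sigma|/\varepsilon\rfloor+1\le d$. This gives

$$|\Phi_\pm|\le\frac{2e^{\varepsilon k^2/2-k|\sigma|}}{\cos\varphi}\le\frac{3e^{-\sigma^2/(2\varepsilon)}}{\cos\varphi}.$$

Put $E(\zeta)=\exp\big((1-\eta)\zeta^2/(2\varepsilon)\big)$ and $\varphi_0=\pi/2-\varepsilon$. On the rectangle $0\le\pm\sigma\le\sigma_0$, $|\varphi|\le\varphi_0$ we obtain

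$$|\Phi_\pm E|\le\frac6\varepsilon\exp\Big(-\frac{\eta\sigma^2+(1-\eta)\varphi^2}{2\varepsilon}\Big).$$

On the three sides other than $\sigma=0$, this is at most $C\varepsilon^{-1}e^{-(1-\eta)\pi^2/(8\varepsilon)}$. Their total length is at most $2\pi/\sqrt\eta$. Cauchy's theorem on the two rectangles therefore bounds the integral of $(\Phi_--\Phi_+)E$ over their common side:

$$\Big|\int_{-\varphi_0}^{\varphi_0}\int_0^{1/8}f(t)\,e^{i\varphi-te^{i\varphi}}e^{-(1-\eta)\varphi^2/(2\varepsilon)}\,dt\,d\varphi\Big|\le\frac C{\varepsilon\sqrt\eta}\,e^{-(1-\eta)\pi^2/(8\varepsilon)} .$$

In this integral,

$$\operatorname{Re}e^{i\varphi-te^{i\varphi}}=e^{-t\cos\varphi}\cos(\varphi-t\sin\varphi)\ge e^{-1/8}\cos\varphi .$$

So the left side is at least $c\Delta\sqrt\varepsilon$, and (20) follows. $\square$

*Proof of Theorem 3.2.* Fix $\eta\in(0,1/2)$, and let $L$ and $n/L$ be large. Constants below may depend on $\eta$, but not on $\Delta$.

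For the lower bound take

$$\varepsilon=\frac{(1-2\eta)\pi^2}{8L},\qquad d=\Big\lfloor\frac{\pi}{2\varepsilon\sqrt\eta}\Big\rfloor+1 .$$

Then $2d\le n$ and (20) fails, so no law has a $(q,d)$-contact. For $x^0=e_1$ we have $\xi_1\ge1$, and (18) with $i=1$ gives $T\ge c\,\varepsilon^{-1}e^{\varepsilon n/2}$. Since $T_n(e_1,0)\sim4n/e$,

$$\ln M_n(\Delta)\ge\frac{\varepsilon n}2-\ln(\varepsilon n)-C=\Big((1-2\eta)\frac{\pi^2}{16}-o(1)\Big)\frac nL .$$

For the upper bound, choose $\varepsilon$ so that the last inequality in (14) is an equality. Then

$$\varepsilon\sim\frac{(\pi/2+\eta)^2}{2L},\qquad\chi\le e^{2L},\qquad\nu=O(L),\qquad q^\nu=e^{\pi^2/4}.$$

By Theorem 3.4, the feedback guarantees from $e_1$ the time

$$\gamma^{-1}q^{(n+1)/2}(2n^{3/2}\chi)^{1/n}\le Cn\,e^{\varepsilon n/2}.$$

Thus $\ln M_n(\Delta)\le\big(\frac14(\pi/2+\eta)^2+o(1)\big)n/L$. It remains to let $\eta\to0$. $\square$

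The formula for the largest range in Section 1 follows from Theorem 3.2 and the monotonicity of $M_n$.

### 3.4. Perturbations of a fixed range

The main point here is that a fast law for one initial point of one long chain can be used to build fast laws for all points of all chains.

*Proof of Theorem 3.3.* Let $q_*$ be the infimum of all $Q\ge1$ such that $T_n(\cdot,\Delta)\le[\,\cdot\,]_Q$ for all large $n$.

If (8) holds for some $q$, Theorem 3.4 gives $T_n(x,\Delta)\le Cn^{5/2}[x]_q$, and so $q_*\le q$. The weight (15) yields $q_*\le50/(1-\Delta^2)$. For small $\Delta$, condition (14) with $\eta=\varepsilon$ yields

$$\frac{\pi^2}{8\ln q_*}\ge L-\ln L-C .$$

**Step 1: fast laws have wide contacts.** Fix $1\le q_0<q$ and put $d=\lceil n^{2/3}\rceil$. We claim that for large $n$, every law guaranteeing a time $T\le2[x^0]_{q_0}$ from some $x^0\ne0$ has a $(q,d)$-contact with $\lambda T\le dq^n$.

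Otherwise (18) holds. Put $D=\lceil n^{5/6}\rceil$. Uniformly for $n+1-i\ge D$, it gives

$$T\ge e^{-o(n)}q^{(n+i)/2}\xi_i^{1/(n+1-i)} . \tag{21}$$

By (17), the sequence $\ln\xi_{n+1-m}+m^2\ln2$ is convex in $m$, and it vanishes at $m=0$. Hence $\xi_{n+1-D}^{1/D}\ge2^{-D}\xi_{n+1-m}^{1/m}$ for $1\le m<D$. So (21) holds for all $i\le n$. It follows that $T\ge e^{-o(n)}[x^0]_q>2[x^0]_{q_0}$, a contradiction.

**Step 2: lower bounds for $q_*$.** By Step 1, for every $q>q_*$ there are $(q,d)$-contacts with arbitrarily large $d$. At a contact, $\xi_{j-1}\xi_{j+1}\le q\xi_j^2$. So (17) gives $q_*\ge(1+\Delta)/(4(1-\Delta))$.

Lemma 3.3 with $\eta=\varepsilon$ gives $\Delta\le C\varepsilon^{-2}e^{-\pi^2/(8\varepsilon)}$ whenever $\ln q_*<\varepsilon\le1/2$. Hence $q_*>1$, and for small $\Delta$,

$$\frac{\pi^2}{8\ln q_*}\le L+2\ln L+C .$$

It remains to prove the lower bound for $T_n$. Suppose it fails for some $q_0\in[1,q_*)$ and infinitely many $n$. Choose $q_0<q<Q<q_*$. We shall show that $T_n(x,\Delta)\le Cn^2[x]_Q$ for all $n$ and $x$, which contradicts the definition of $q_*$.

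**Step 3: an approximate response to a unit vector.** Step 1 supplies families (19) with arbitrarily large $d$ and $\ln(\lambda T)\le Cd^{3/2}$.

Given a perturbation $r$, let $r^\pm$ coincide with $r$, except that $r^\pm_{-1}=\pm\Delta$ on $[0,h]$. Let $X^\pm$ be the corresponding continuations, with the links outside (19) left unperturbed. The difference $y=X^+-X^-$ satisfies $y(0)=0$. It solves the equations in (19) for the perturbation $r$, with the extra term

$$f=(\Delta-r_{-1})X_0^++(\Delta+r_{-1})X_0^-$$

in equation $-1$ on $[0,h]$. By (19), $|f/(2\Delta)-1|\le(1+2q^{1/2})h$ there.

Put

$$Y(t)=(1-t/h)_+\,e_{-1}+\frac{y(t)}{2\Delta h}$$

in the coordinates $-d\le k<d$, and $Y_k=0$ for all other integers $k$. Then $Y(0)=e_{-1}$, and $Y$ depends on $r$ without anticipation.

The defect $\psi_k=\dot Y_k-(1+r_k)Y_{k+1}$ can be nonzero at only four indices.

- For $k=-1$ and $k=-2$, we have $\int|\psi_k|\,dt\le(1+2q^{1/2})h$.
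- For $k=-d-1$ and $k=d-1$, we have $\int|\psi_k|\,dt\le2\lambda Tq^{d^2/2}/(\Delta h)$.

Since $Q>q$, we can choose first $h$ small and then $d$ large so that, for all $r$,

$$\sum_kQ^{-k(k+1)/2}\int_0^\infty|\psi_k|\,dt\le\frac18 . \tag{22}$$

Fix this family $Y$. It is uniformly bounded and vanishes after some time $T_0$. From now on, $n$ is arbitrary.

**Step 4: superposition.** Consider (3) with $\Theta\equiv1$ and with $Q$ in place of $q$. Write it as $\dot z=A(t)z+Bu$. For $1\le k\le n$ put

$$z_{k+l}(t)=Q^{-l(l-1)/2}\,Y_{l-1}(Q^kt),$$

where $Y$ is driven by the correspondingly renumbered and rescaled perturbation, extended by zero. Keep the coordinates $1,\dots,n$, and use coordinate $n+1$ as the control. This curve starts at $e_k$. By (22), it solves the system up to a defect of integrated $\ell^1$ norm at most $1/8$.

Linear combinations give, for every $z^0$, a nonanticipating *response* $(z,u)$. It starts at $z^0$, vanishes after $T_0$, and satisfies

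$$\dot z=Az+Bu+\psi,\qquad\|z\|_1+|u|\le C_1\|z^0\|_1,\qquad\int\|\psi\|_1dt\le\tfrac18\|z^0\|_1 .$$

Neither $C_1\ge1$ nor $T_0$ depends on $n$.

To remove the defect, divide time into intervals of length at most $1$, so short that the transition matrices of $A$ within each have $\ell^1$ norm at most $2$. On each interval, solve $\dot v=Av-\psi$ from zero. At the end of that interval, continue $v$ by a new response.

Adding all these curves cancels $\psi$. It leaves a new defect of integrated norm at most $\frac14\int\|\psi\|_1dt$. The added state and control are bounded by $2C_1\int\|\psi\|_1dt$, and they vanish at most $T_0+1$ later than $\psi$ does.

Repeat this correction. The $i$th correction is bounded by $C_14^{-i}\|z^0\|_1$ and vanishes after $(i+1)(T_0+1)$. The series converges uniformly and the defects tend to zero in $L^1$. Its sum is an exact nonanticipating solution with

$$\|z(t)\|_1+|u(t)|\le C_2e^{-ct}\|z^0\|_1, \tag{23}$$

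where $C_2\ge1$ and $c>0$ are independent of $n$.

**Step 5: finite time.** In (2), with $Q$ in place of $q$, take the constant value $\Theta=nC_2[x^0]_Q$. Then $\|z^0\|_1\le1/C_2$. Apply (23) in the time $t/\Theta$. We have $|u|\le1$, and after a time $Cn\Theta$ we have $\|z\|_1\le2^{-n}/C_2$.

Halving $\Theta$ multiplies $\|z\|_1$ by at most $2^n$, so the step can be repeated. The state reaches the origin in total time at most $2Cn^2C_2[x^0]_Q$. This is the required contradiction. $\square$

**Remark 3.2.** In (3), the parameter $q$ is the ratio between the speeds of adjacent links. Thus $q_*(\Delta)$ measures the time-scale separation that a long uncertain cascade requires.

**Remark 3.3.** We do not obtain a closed formula for $q_*(\Delta)$, or the limit of $M_n(b^n)$ for $b\ge3-2\sqrt2$. The upper bound in Theorem 3.3 is for the laws of Definition 1.1. We have not shown that static feedbacks reach $q_*$ exactly for a given $\Delta$.

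### 3.5. The general case

The system of [2] is

$$\dot x=(A_0+K+R(t,x))x+B_0u,\qquad\|u\|\le1 .$$

It consists of several chains, the longest of length $n_1$. Besides the superdiagonal perturbations, it has entries on or below the diagonal of each block, and entries in the rows that contain a control. Suppose that the superdiagonal perturbations are bounded by $\Delta<1$, and the other entries by an arbitrary constant.

Take a weight satisfying (8); by (15), one exists for every such $\Delta>0$. Use (2), (10) and (11) in each block, with a block-diagonal $N$ and one common $\Theta$. Take $a_0$ and $\gamma$ as for $n=n_1$. Summing the estimates in the proof of Theorem 3.4 over the blocks gives $\|u\|\le1$. It also gives $\dot\Theta\le-\gamma$ when the other entries vanish.

Each remaining entry feeds a coordinate whose exponent $n_i+1-k$ in (2) is no larger than that of the coordinate it comes from. For $\Theta\le1$, it therefore adds $O(\Theta)$ to the right side of (3). Since $z$ lies on a fixed ellipsoid, $\dot\Theta\le-\gamma+O(\Theta)$, with a constant depending on the system.

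So the same feedback solves the local robust synthesis problem of [2], in time at most $(1+o(1))\Theta(x^0)/\gamma$ as $x^0\to0$. When $K=0$ and measurable perturbations are allowed, our lower bounds apply to each chain, because the other perturbations may vanish.

## References

1. V. I. Korobov, A general approach to the solution of the bounded control synthesis problem in a controllability problem, *Math. USSR Sb.* 37 (1980), 535–557.
2. V. I. Korobov, T. V. Revina, On robust feedback for systems with multidimensional control, arXiv:1611.00581.
3. A. E. Choque Rivero, V. I. Korobov, V. A. Skorik, The controllability function as the time of motion. I, *Mat. Fiz. Anal. Geom.* 11 (2004), 208–225.
4. K. Wei, Quadratic stabilizability of linear systems with structural independent time-varying uncertainties, *IEEE Trans. Automat. Control* 35 (1990), 268–277.
5. J.-P. Gauthier, I. Kupka, *Deterministic Observation Theory and Applications*, Cambridge University Press, 2001.
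6. A. Polyakov, D. Efimov, W. Perruquetti, Finite-time and fixed-time stabilization: implicit Lyapunov function approach, *Automatica* 51 (2015), 332–340.
7. M. Labbadi, A. Polyakov, D. Efimov, Accelerated stabilization of switched linear MIMO systems using generalized homogeneity, arXiv:2602.08903.
8. Y. Chitour, R. Ushirobira, H. Bouhemou, Stabilization for a perturbed chain of integrators in prescribed time, arXiv:1908.06782.
9. W. Weng, Y. Chitour, P. Mason, Finite-time stabilization of linear systems via optimal control, arXiv:2607.22191.
10. A. Tsiamis, I. Ziemann, M. Morari, N. Matni, G. J. Pappas, Learning to control linear systems can be hard, arXiv:2205.14035.
11. J. S. Freudenberg, D. P. Looze, Right half plane poles and zeros and design tradeoffs in feedback systems, *IEEE Trans. Automat. Control* 30 (1985), 555–565.
12. W. Gautschi, The condition of polynomials in power form, *Math. Comp.* 33 (1979), 343–352.
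13. P. Borwein, T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.
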